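# Zero Duality Gaps in Probability for Stationary Infinite-Horizon Convex Programs

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper concerns the stochastic program

$$\text{(P)}\quad \mu:=\inf\ \mathbf E\sum_{t\ge1}f_{t,0}(x),\quad\text{subject to } f_{t,i}(x)\le0 \text{ a.s.},\ \ t\ge1,\ 1\le i\le m.$$

The decisions are finite dimensional and adapted, the stage functions are real valued and convex, the costs are nonnegative, the initial state is given, and the coefficients follow an arbitrary stationary process. No compactness, coercivity, recourse assumption, or constraint qualification is imposed. We prove that the value of the Lagrangian dual with finitely supported multipliers is the least cost that can be approached while meeting all constraints forever, within any prescribed positive tolerances, once an event of arbitrarily small probability is disregarded. The tolerances are unnecessary for polyhedral programs, and for programs with a strictly feasible policy of finite cost. The exceptional event cannot be removed in general: for one stationary stochastic linear program with rational data, deciding from the initial state whether the exact gap is zero is $\Sigma^1_1$-complete.

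**Key Words.** Zero duality gaps, infinite-horizon programming, stationary processes, convex-like programs, chance constraints.

## 1. Introduction

Our subject is the program

$$\text{(P)}\quad \mu:=\inf\ \mathbf E\sum_{t\ge1}f_{t,0}(x),$$
$$\text{subject to } x\in X,\quad f_{t,i}(x)\le0 \text{ a.s.},\quad t\ge1,\ 1\le i\le m.$$

Here $(\Omega,\mathcal F,\mathbf P)$ is a probability space with a filtration $(\mathcal F_t)_{t\ge1}$, and $L^0_t(\mathbf R^n)$ is the space of $\mathcal F_t$-measurable random vectors with convergence in probability. The space of policies is $X:=\prod_tL^0_t(\mathbf R^n)$, with the product topology. The vector $f_t=(f_{t,0},\dots,f_{t,m})$, where $m\ge0$, has the form

$$f_t(x)=h_t((Ax)_t),\qquad (Ax)_t=\sum_{r=1}^tA_{t,r}x_r,\qquad h_{t,i}(w)=\beta_{t,i}F_{t,i}(w+a_t)-b_{t,i}. \tag{1}$$

The $d\times n$ matrices $A_{t,r}$, the convex functions $F_{t,i}:\mathbf R^d\to\mathbf R$, the vectors $a_t,b_t$, and the numbers $\beta_{t,i}>0$ are random and $\mathcal F_t$-measurable. We assume that $h_{t,0}\ge0$. The program is *stationary* if there is a measure-preserving map $\theta:\Omega\to\Omega$ such that

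$$\theta^{-1}\mathcal F_t\subset\mathcal F_{t+1},\qquad A_{t+1,r+1}=A_{t,r}\circ\theta,\qquad F_{t+1}=F_t\circ\theta. \tag{2}$$

No stationarity is asked of $a_t,b_t,\beta_t$, which carry the initial state, the right-hand sides, and the discounting. No integrability is asked of any of the data.

The Lagrangian dual with finitely supported multipliers is

$$\text{(D)}\quad \nu:=\sup\ \mathbf E\sum_{t=1}^K\psi_t .$$

The supremum is over all $K$ and all adapted $\lambda_t\in\mathbf R^m_+$, $y_t\in\mathbf R^d$, $\psi_t\in\mathbf R$ such that $\psi_t$ and $A_{t,r}^\top y_t$ are integrable and, a.s. for $t,r\le K$,

$$\psi_t\le h_{t,0}(w)+\sum_{i=1}^m\lambda_{t,i}h_{t,i}(w)-y_t\cdot w\ \ (w\in\mathbf R^d),\qquad \mathbf E\Big[\sum_{t=r}^KA_{t,r}^\top y_t\,\Big|\,\mathcal F_r\Big]=0. \tag{3}$$

When every $\mathcal F_t$ is finite, maximizing over $y$ and $\psi$ gives the infimum of the usual $K$-period Lagrangian, by Fenchel's theorem.

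The gap $\mu-\nu$ can be positive for very simple stationary programs. Toss a fair coin in each period, start from $u_0=s_0=0$, and require $0\le u_t\le\min(1,s_t)$. After heads, the commitment $u_t$ and the reserve $s_t$ are chosen afresh, at cost $2^{-t}(1-u_t)^+$. After tails, $u_t=u_{t-1}$ and $s_t=s_{t-1}/2$. A large reserve gives zero cost over any finite horizon, so $\nu=0$. Arbitrarily long runs of tails force $u_t=0$, so $\mu=1/2$. However, choosing $u_t=1$ and $s_t=2^{t+c}$ after heads costs nothing and is feasible forever with probability at least $1-2^{-c}$. The whole gap is caused by events of arbitrarily small probability.

Jeyakumar and Wolkowicz (Ref. 1) showed that a convex-like program with infinitely many constraints and finite value has no gap when its set $\Pi$ of attainable right-hand sides is closed, or locally closed, in the product topology. They verified this regularity by compactness, coercivity, and recession conditions. Without regularity, asymptotic duality (Refs. 2, 3) still identifies $\nu$ with the value of a relaxed program. But a neighborhood in the product topology discards every constraint after some date, so this says nothing about what one policy can achieve over the whole horizon.

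Later work describes the gap when there are finitely many variables (Ref. 4), or closes it by enlarging the dual under a Slater condition (Ref. 5). Duality for infinite-horizon linear programs rests on boundedness or transversality conditions (Refs. 6, 7). In dynamic programming with nonnegative costs, the finite-horizon values converge to the optimal value under inf-compactness (Refs. 8, 9), while in general the iteration must be continued transfinitely (Ref. 10). The closest work in method is that of Pennanen and Perkkiö (Ref. 11). They treat finite horizons and general distributions, assuming that the recession directions form a linear space. That assumption fails in the example above.

We show that the behavior seen in the example is universal. For $\epsilon\ge0$ and a sequence $\delta=(\delta_t)$ of nonnegative numbers, let

$$\mu(\epsilon,\delta):=\inf\Big\{\mathbf E\Big[1_G\sum_tf_{t,0}(x)\Big]:\ x\in X,\ \mathbf P(G)\ge1-\epsilon,\ f_{t,i}(x)\le\delta_t\text{ on }G\text{ for all }t,\,i\ge1\Big\}.$$

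Thus $\mu=\mu(0,0)$. Our main result, Theorem 4.1, states that every stationary program (P) satisfies

$$\nu=\sup\{\mu(\epsilon,\delta):\ \epsilon>0,\ \delta_t>0\text{ for all }t\}.$$

The tolerances may decrease as fast as we please.

The proof divides each stage into directions in which unlimited slack can be created and the remaining directions. In the latter, compactness is automatic. In the former, the danger is that a single decision is the last chance to create slack for infinitely many later dates. Stationarity implies that the expected number of such dates is at most $d$. The measure-theoretic tools come from arbitrage theory (Refs. 12, 13), and the successive corrections follow the pattern of Eidelheit's theorem on infinite linear systems (Ref. 14).

Section 2 introduces the slack directions and proves the bound just mentioned. Section 3 derives a substitute for the closedness of $\Pi$ and extends it to convex-like stages. Section 4 characterizes the dual value and obtains exact zero gaps for finite-valued additive noise. Section 5 shows that, with random matrices, no arithmetically defined dual has the exact value $\mu$ in general.

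## 2. Stationary Convex Programs

We assume (2) throughout. The sign of $h_{t,0}$ is not used before Section 4. Vector inequalities are componentwise, and a scalar added to a vector is added to each component.

The basic example is a stationary sequence $(\xi_t)$ on its canonical space, with its natural filtration and the shift $\theta$. Stage functions $F(\xi_t,x_{t-1},x_t)$, with $x_0$ given, are then covered by (1) and (2). So are stage functions $F(\xi_t,s_t,x_t)$ for a system

$$s_t=B(\xi_t)s_{t-1}+C(\xi_t)x_{t-1},\qquad s_1\text{ given}.$$

As in Ref. 1, we work with the set

$$\Pi:=\Big\{z\in\prod_tL^0_t(\mathbf R^{m+1}):\ \exists x\in X,\ f_t(x)\le z_t\text{ a.s. for all }t\Big\}.$$

By passing to subsequences, we see that $z$ lies in the closure $\bar\Pi$ if and only if there are policies $x^j$ with

$$\limsup_jf_t(x^j)\le z_t\quad\text{a.s., for every }t. \tag{4}$$

By *forward convex combinations* of a sequence we mean a sequence whose $j$th term is a finite convex combination, with nonrandom weights, of terms of index at least $j$. This operation preserves a.s. limits, and it preserves (4). We use three standard facts.

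**(F1)** A closed linear subspace of $L^0_t(\mathbf R^k)$ that is stable under multiplication by indicators of $\mathcal F_t$-sets consists of all $\mathcal F_t$-measurable selections of a random subspace, whose orthogonal projection is $\mathcal F_t$-measurable (Ref. 12, Chapter 6).

**(F2)** A sequence of nonnegative random variables has forward convex combinations converging a.s. in $[0,\infty]$ (Ref. 15, Lemma A1.1). Hence a sequence of random vectors that is bounded for almost every $\omega$ has a.s. convergent forward convex combinations. A diagonal argument treats countably many sequences with the same weights.

**(F3)** If $w^j\in L^0_t(\mathbf R^k)$ is bounded for almost every $\omega$, then $w^{\tau_j}$ converges a.s. for some $\mathcal F_t$-measurable integers $\tau_1<\tau_2<\cdots$ (Ref. 13).

Define the gauge

$$g_t(w):=\inf\{c>0:\ F_t(w/c)\le F_t(0)+1\}.$$

It is finite, nonnegative, and sublinear, hence Lipschitz for each $\omega$. It is $\mathcal F_t$-measurable, and $g_{t+1}=g_t\circ\theta$. Convexity gives

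$$F_t(w)\le F_t(0)+c,\ \ c\ge1\ \Longrightarrow\ g_t(w)\le c, \tag{5}$$

$$g_t(w)\le c,\ \ 0<c<1\ \Longrightarrow\ F_t(p+w)\le(1-c)F_t\big(p/(1-c)\big)+c\,(F_t(0)+1). \tag{6}$$

The right-hand side of (6) tends to $F_t(p)$ as $c\downarrow0$. So a displacement of small gauge does little harm, however long it is.

For $s\ge0$, let $X_s$ be the space of policies that vanish at times $1,\dots,s$. Call a sequence $(v^j)$ of policies *harmless* if $g_r((Av^j)_r)\to0$ in probability for every $r$. Let $\mathcal N_{s,t}$ be the set of $p\in L^0_t(\mathbf R^d)$ for which some harmless sequence in $X_s$ satisfies

$$g_t((Av^j)_t+p)\to0\quad\text{and}\quad g_t((Av^j)_t-p)\to0\quad\text{in probability}.$$

We call $p$ a *slack direction* and $(v^j)$ a *witness* for $p$.

**Lemma 2.1.** Fix $s$.

(i) Finitely many slack directions, possibly at different times, have a common witness in $X_s$.

(ii) $\mathcal N_{s,t}$ is the set of $\mathcal F_t$-measurable selections of a random subspace $N_{s,t}$ of $\mathbf R^d$.

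(iii) Put $\bar g_{s,t}(w):=\inf\{g_t(w+q):q\in N_{s,t}\}$. If $(v^j)$ is harmless in $X_s$, $p\in L^0_t(\mathbf R^d)$, and $\bar g_{s,t}((Av^j)_t\pm p)\to0$ in probability for both signs, then $p\in\mathcal N_{s,t}$.

**Proof.** (i) By subadditivity, a witness remains a witness when a harmless sequence is added to it. So we can add the individual witnesses.

(ii) Adding and scaling witnesses shows that $\mathcal N_{s,t}$ is a linear space. A witness for $p$ is also one for $1_Bp$, where $B\in\mathcal F_t$. If $p^j\in\mathcal N_{s,t}$ and $p^j\to p$, take $v^j$ far enough along a witness for $p^j$. Since $g_t(\pm(p-p^j))\to0$, this gives a witness for $p$. Now apply (F1).

(iii) The infimum defining $\bar g_{s,t}$ can be taken over the projections of rational points onto $N_{s,t}$. So $\bar g_{s,t}$ is measurable, and we can choose $q^j_\pm\in\mathcal N_{s,t}$ with

$$g_t((Av^j)_t\pm p+q^j_\pm)\to0\quad\text{in probability}.$$

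Take $u^j$ so far along a common witness for $q^j_+$ and $q^j_-$ that $(u^j)$ is harmless and $g_t((Au^j)_t-q^j_\pm)\to0$ in probability. Then $(v^j+u^j)$ is a witness for $p$. □

Let $Q_{s,t}$ be the orthogonal projection onto $N_{s,t}^\perp$. The function $\bar g_{s,t}$ is finite and sublinear, and $\bar g_{s,t}(w)=\bar g_{s,t}(Q_{s,t}w)$.

The next proposition is the only place where stationarity is used.

**Proposition 2.1.** For every $s\ge0$, we have $N_{s+1,t}\subset N_{s,t}$ a.s., and

$$\sum_{t\ge1}\mathbf P(N_{s+1,t}\ne N_{s,t})\le d.$$

**Proof.** The inclusion follows from $X_{s+1}\subset X_s$. For $v\in X_s$, define $Sv\in X_{s+1}$ by $(Sv)_1=0$ and $(Sv)_{r+1}=v_r\circ\theta$. By (2), $Sv$ is adapted, and

$$(ASv)_1=0,\qquad (ASv)_{t+1}=(Av)_t\circ\theta.$$

Since $\theta$ preserves $\mathbf P$, the map $S$ carries a witness for $p\in\mathcal N_{s,t}$ to a witness for $p\circ\theta\in\mathcal N_{s+1,t+1}$. Hence $N_{s,t}\circ\theta\subset N_{s+1,t+1}$ a.s.

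Put $e(s,t):=\mathbf E\dim N_{s,t}$ and $e(s,0):=0$. Then $e(s+1,t)\ge e(s,t-1)$, and so

$$\mathbf P(N_{s+1,t}\ne N_{s,t})\le e(s,t)-e(s+1,t)\le e(s,t)-e(s,t-1).$$

The sum over $t$ telescopes, and $e(s,t)\le d$. □

## 3. Regularity in Probability

We first show that compactness is automatic modulo the slack directions.

**Lemma 3.1.** Let $x^j\in X_s$ satisfy $\sup_jg_t((Ax^j)_t)<\infty$ a.s., for every $t$. Then, after passing to forward convex combinations, $Q_{s,t}(Ax^j)_t$ converges a.s. for every $t$.

**Proof.** The hypothesis is preserved by forward convex combinations. By a diagonal argument, it suffices to treat one $t$. Drop the subscripts from $N,Q,\bar g$, and put $w^j:=Q(Ax^j)_t$. Then $\bar g(w^j)\le c$ for a finite random variable $c$.

The closed random set $\{w:\bar g(w)=\bar g(-w)=0\}$ has a countable dense family of measurable selections (Ref. 16, Chapter 14). By Lemma 2.1(iii) with $v^j=0$, they lie in $N$. Hence the closed convex cone $\{w\in N^\perp:\bar g(w)=0\}$ a.s. contains no line.

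For each such $\omega$, choose a linear functional $\ell$ with $\ell(w)\ge2|w|$ on this cone. On the compact set of unit vectors of $N^\perp$ with $\ell(w)\le1$, the function $\bar g$ is bounded away from zero. So there is $\kappa$ with

$$|w|\le\ell(w)+\kappa\,\bar g(w),\qquad w\in N^\perp. \tag{7}$$

We use $\ell$ and $\kappa$ only pointwise, so they need not be measurable.

By (F2), some forward convex combinations $\rho_j$ of the numbers $|w^j|$ converge a.s. to $\rho\in[0,\infty]$. Replace $x^j$ by the corresponding combinations. By (7), the new vectors satisfy

$$|w^j|\le\rho_j\le\ell(w^j)+\kappa c.$$

Thus $|w^j|\to\infty$ on $B:=\{\rho=\infty\}\in\mathcal F_t$, while $(w^j)$ is bounded off $B$. By (F2), it remains to prove that $\mathbf P(B)=0$.

Pass to a subsequence with $\mathbf P(B\cap\{|w^j|<j\})\le2^{-j}$. Let $p^j:=w^j/|w^j|$ on $B\cap\{|w^j|\ge j\}$, and $p^j:=0$ elsewhere. The vectors $w^j/j\pm p^j$ are multiples of $w^j/j$ by factors in $[0,2]$. Therefore

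$$\bar g\big((Ax^j)_t/j\pm p^j\big)\le2c/j.$$

Also $\bar g(p^j)\le c/j$. So (7) and the Borel–Cantelli lemma give $\liminf_j\ell(p^j)\ge1$ a.s. on $B$.

Choose forward convex combinations of $(p^j)$ converging a.s. to some $p$, and let $(v^j)$ be the same combinations of $(x^j/j)$. Then $(v^j)$ is harmless and $\bar g((Av^j)_t\pm p)\to0$ a.s. Lemma 2.1(iii) gives $p\in N$. Since also $p\in N^\perp$, we have $p=0$. But $\ell(p)\ge1$ a.s. on $B$, so $\mathbf P(B)=0$. □

The next lemma is an infinite-horizon form of Stricker's lemma on the closedness of spaces of stochastic integrals (see Ref. 12). Its proof adapts the random subsequence argument of Ref. 13.

**Lemma 3.2.** Let $(Lx)_t=\sum_{r\le t}L_{t,r}x_r$, where the matrices $L_{t,r}$ are $\mathcal F_t$-measurable. Then $L(X_s)$ is closed. Moreover, if $v^j\in X_s$ and $Lv^j\to0$, there are $u^j\to0$ in $X_s$ with $Lu^j=Lv^j$.

**Proof.** Let $x^j\in X_s$ and $Lx^j\to y$. Suppose that, for some $t>s$, all the $x^j$ agree before time $t$; this holds for $t=s+1$. We modify them from time $t$ on so that they also agree at time $t$, keeping $Lx^j\to y$. Induction then yields $x\in X_s$ with $Lx=y$.

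Let $\mathcal Z$ be the set of $p\in L^0_t(\mathbf R^n)$ for which there are $v^k\in X_{t-1}$ with $v^k_t\to p$ and $Lv^k\to0$. By continuity of $L$, we may require $v^k_t=p$. The set $\mathcal Z$ is a closed subspace, stable under $\mathcal F_t$-indicators, so (F1) associates with it a random subspace $Z$.

Subtract from $x^j$ an element of $X_{t-1}$ whose $t$th component is the projection of $x^j_t$ onto $Z$, and whose image under $L$ is within $1/j$ of zero in a fixed compatible metric. We may thus assume that $x^j_t\perp Z$.

Suppose that $(x^j_t)$ is not Cauchy in probability. Then there are differences $e^k\in X_{t-1}$ of terms of $(x^j)$ such that each component of $Le^k$ tends to zero a.s., while

$$B:=\{\limsup_k|e^k_t|>0\}$$

has positive probability. First select measurably the indices at which $|e^k_t|\ge\frac12\min(1,\limsup_l|e^l_t|)$, and then apply (F3). This gives increasing $\mathcal F_t$-measurable indices $\tau_k$ such that, on $B$, $|e^{\tau_k}_t|$ stays away from zero and $e^{\tau_k}_t/|e^{\tau_k}_t|$ converges to a unit vector $p\perp Z$. The policies $1_Be^{\tau_k}/|e^{\tau_k}_t|$ belong to $X_{t-1}$ and show that $1_Bp\in\mathcal Z$. This is a contradiction.

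So $x^j_t$ converges, and we may replace it by its limit. This proves closedness. The second assertion follows from the open mapping theorem for $F$-spaces (Ref. 17, Chapter 2). □

We now create slack at all dates with a single policy.

**Proposition 3.1.** Let $q_t\in\mathcal N_{0,t}$ for $t\ge1$, and let $\epsilon,\gamma_1,\gamma_2,\dots$ be positive numbers. There is $v\in X$ such that $(Av)_t\in N_{0,t}$ a.s. for all $t$, and

$$\sum_t\mathbf P\big(g_t((Av)_t-q_t)>\gamma_t\big)\le\epsilon.$$

**Proof.** *Step 1: finitely many dates.* Let $p_t\in\mathcal N_{s,t}$ for $t\le K$, and let $\eta>0$. We claim that some $v\in X_s$ satisfies

$$(Av)_t\in N_{s,t}\ \ (t\ge1),\qquad \mathbf P\big(g_t((Av)_t-p_t)>\eta\big)\le\eta\ \ (t\le K). \tag{8}$$

Take a common witness $(v^j)$, and pass to a subsequence along which all its defining limits hold a.s. By Lemma 3.1, we may also assume that $Q_{s,t}(Av^j)_t\to w_t$ a.s. for every $t$.

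Harmlessness gives $\bar g_{s,t}(w_t)=0$. Hence $\bar g_{s,t}((Av^j)_t\pm w_t)\to0$, and Lemma 2.1(iii) gives $w_t\in N_{s,t}$. So $w_t=0$. Apply Lemma 3.2 to $(Lx)_t:=Q_{s,t}(Ax)_t$, obtaining $u^j\to0$ with $L(v^j-u^j)=0$. For large $j$, the policy $v^j-u^j$ satisfies (8).

*Step 2: all dates.* By Proposition 2.1, choose $K_s\ge s+1$ with

$$\sum_{t>K_s}\mathbf P(N_{s+1,t}\ne N_{s,t})\le\epsilon2^{-s-2}.$$

Then choose $\eta_s>0$ with $K_s\eta_s\le\epsilon2^{-s-2}$ and $\eta_s\le2^{-s-1}\min_{t\le K_s}\gamma_t$.

Start from $q^0_t:=q_t$. Given $q^s_t\in\mathcal N_{s,t}$ for all $t$, let $v^s\in X_s$ satisfy (8) with $p_t=q^s_t$, $K=K_s$, and $\eta=\eta_s$. Define

$$q^{s+1}_t:=\begin{cases}q^s_t-(Av^s)_t,&\text{if }t>K_s\text{ and }N_{s+1,t}=N_{s,t},\\0,&\text{otherwise}.\end{cases}$$

Then $q^{s+1}_t\in\mathcal N_{s+1,t}$, so the construction continues.

Each component of $v:=\sum_sv^s$ is a finite sum, and $(Av)_t\in N_{0,t}$. Since $q^t_t=0$,

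$$(Av)_t-q_t=\sum_{s=0}^{t-1}\big[(Av^s)_t-q^s_t+q^{s+1}_t\big]. \tag{9}$$

Let $B_{s,t}$ be the event $\{g_t((Av^s)_t-q^s_t)>\eta_s\}$ if $t\le K_s$, and the event $\{N_{s+1,t}\ne N_{s,t}\}$ if $t>K_s$. Off $B_{s,t}$, the $s$th term in (9) has gauge at most $2^{-s-1}\gamma_t$ in the first case, and it vanishes in the second. Hence $g_t((Av)_t-q_t)\le\gamma_t$ off $\bigcup_sB_{s,t}$. Finally, $\sum_{s,t}\mathbf P(B_{s,t})\le\epsilon$. □

Call (P) *polyhedral* if each $F_{1,i}$ is the maximum of a fixed finite number of affine functions with $\mathcal F_1$-measurable coefficients. The following theorem takes the place of the regularity hypothesis of Ref. 1.

**Theorem 3.1. Regularity in Probability.** Let (P) be stationary, let $z\in\bar\Pi$, and let $\epsilon,\delta_1,\delta_2,\dots$ be positive numbers. Then there is a policy $x$ with

$$\sum_{t\ge1}\mathbf P\big(f_t(x)\not\le z_t+\delta_t\big)\le\epsilon. \tag{10}$$

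If (P) is polyhedral, the same holds with every $\delta_t=0$.

**Proof.** Absorbing $z$ into $b$, we may assume that $z=0$. Take $(x^j)$ as in (4). By (5) and subadditivity, $\sup_jg_t((Ax^j)_t)<\infty$ a.s. After passing to forward convex combinations, Lemmas 3.1 and 3.2 give a policy $\bar x$ with

$$Q_{0,t}(Ax^j)_t\to Q_{0,t}(A\bar x)_t\quad\text{a.s., for every }t. \tag{11}$$

The convex function

$$\varphi_t(w):=\inf_{q\in N_{0,t}}\max_{0\le i\le m}h_{t,i}(w+q)$$

never equals $+\infty$. It is therefore either identically $-\infty$ or finite and continuous. It depends only on $Q_{0,t}w$, so (4) and (11) give $\varphi_t((A\bar x)_t)\le0$. Selecting among projections of rational points, we obtain $q_t\in\mathcal N_{0,t}$ with

$$h_t((A\bar x)_t+q_t)<\delta_t\quad\text{a.s.}$$

By (6), there is a number $\gamma_t>0$ such that, off an $\mathcal F_t$-event of probability at most $\epsilon2^{-t-1}$,

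$$g_t(w)\le\gamma_t\ \Longrightarrow\ h_t((A\bar x)_t+q_t+w)\le\delta_t.$$

Take $v$ from Proposition 3.1, with $\epsilon/2$ in place of $\epsilon$. Then $x:=\bar x+v$ satisfies (10).

Now let (P) be polyhedral. Listing the affine pieces, we can write $f_t(x)\le0$ as $C_t(Ax)_t\le b'_t$, with $b'$ adapted and $C_{t+1}=C_t\circ\theta$. This preserves (4), and the matrices $C_tA_{t,r}$ satisfy (2). So we may assume that $F_t(w)=w$ and $h_t(w)=w-b_t$.

In this case $g_t(w)=\max_iw_i^+$. A witness for $p$ is then also a witness for each vector obtained from $p$ by setting coordinates to zero. Hence $N_{0,t}$ is a.s. spanned by coordinate vectors.

By (4) and (11), $(A\bar x)_{t,i}\le b_{t,i}$ for the coordinates outside $N_{0,t}$. Choose $q_t\in\mathcal N_{0,t}$ so that $(A\bar x)_{t,i}+q_{t,i}=b_{t,i}-1$ for the coordinates in $N_{0,t}$, and apply Proposition 3.1 with $\gamma_t=1$. Since $(Av)_t\in N_{0,t}$, adding $v$ to $\bar x$ leaves the first group of coordinates unchanged. The second group satisfies its constraints whenever $g_t((Av)_t-q_t)\le1$. □

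The theorem extends to stages that are convex-like in the sense of Ref. 1.

**Corollary 3.1.** Let $U$ be a separable metric space. Let $\Phi_t:\mathbf R^d\times U\to\mathbf R^{m+1}$ be continuous $\mathcal F_t$-measurable random functions with $\Phi_{t+1}=\Phi_t\circ\theta$. Suppose that, for all $\omega$, $(w',u')$, and $(w'',u'')$, there is $u\in U$ with

$$\Phi_t\big(\tfrac12(w'+w''),u\big)\le\tfrac12\Phi_t(w',u')+\tfrac12\Phi_t(w'',u'').$$

Then the first assertion of Theorem 3.1 holds for the stage functions $\Phi_t((Ax)_t+a_t,u_t)$, with adapted $u_t\in U$ as additional decisions.

**Proof.** The function

$$\tilde F_t(w,c):=\Big(\inf_{u\in U}\max_i\,[\Phi_{t,i}(w,u)-c_i]\Big)^+$$

is real valued, midpoint convex, and locally bounded above. Hence it is convex. It is measurable because $u$ may be restricted to a dense sequence in $U$. Apply Theorem 3.1 to the scalar stage functions $\tilde F_t((Ax)_t+a_t,z_t)$, with right-hand side $0$ and tolerances $\delta_t/2$. Let $u_t$ be the first point of the dense sequence that gives $\Phi_t\le z_t+\delta_t$, or a fixed point of $U$ if there is none. □

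## 4. Characterization of the Dual Value

From now on, $h_{t,0}\ge0$. Call an adapted real sequence $k$ a *budget* if $(k,0)\in\bar\Pi$, where $k$ occupies the cost components. Budgets are nonnegative.

We need one more standard fact. Given a finite-horizon vector martingale $M$, consider the random variables dominated by some sum $\sum_lH_l\cdot(M_l-M_{l-1})$ with $H$ predictable. They form a set that is closed in probability, and its integrable elements have nonpositive expectation (Ref. 13; Ref. 18, Chapter 5).

**Lemma 4.1.** Every budget satisfies $\mathbf E\sum_tk_t\ge\nu$.

**Proof.** We may assume that the expectation is finite. Take $(x^j)$ as in (4) for $z=(k,0)$, and let $(K,\lambda,y,\psi)$ be feasible for (D). Put

$$S^j:=\sum_{t\le K}y_t\cdot(Ax^j)_t=\sum_{r\le K}x^j_r\cdot Y_r,\qquad Y_r:=\sum_{t=r}^KA_{t,r}^\top y_t.$$

By (3), $\limsup_jS^j\le Z:=\sum_{t\le K}(k_t-\psi_t)$ a.s. Since $\mathbf E[Y_r\mid\mathcal F_r]=0$, the variable $-S^j$ is a sum of the kind just described, for the martingale $M_l:=(\mathbf E[Y_r\mid\mathcal F_l])_{r\le K}$. Since $\min(-S^j,-Z)\to-Z$ a.s., we conclude that $\mathbf EZ\ge0$. □

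**Lemma 4.2.** Suppose that policies $x^K$ and events $G_K$ satisfy $\mathbf P(G_K)\ge1-2^{-K}$ and

$$f_{t,i}(x^K)\le1/K\ \text{ on }G_K\ \ (t\le K,\ i\ge1),\qquad \limsup_K\mathbf E\Big[1_{G_K}\sum_{t\le K}f_{t,0}(x^K)\Big]\le r<\infty.$$

Then there is a budget with $\mathbf E\sum_tk_t\le r$.

**Proof.** By (F2), choose forward convex combinations, with the same weights for all $t$, along which $f_{t,0}(x^K)$ converges a.s. to some $k_t\in[0,\infty]$. Almost surely, $1_{G_K}=1$ for all large $K$. So the same combinations of $1_{G_K}f_{t,0}(x^K)$ have the same limit, and Fatou's lemma gives $\mathbf E\sum_tk_t\le r$. By convexity, the same combinations of the policies satisfy (4) with $z=(k,0)$. □

**Proposition 4.1.** If $\nu<\infty$, there is a budget with $\mathbf E\sum_tk_t=\nu$.

**Proof.** Fix $K$, and put $\rho_t:=(1+|h_t(0)|+\sum_r|A_{t,r}|)^{-1}$. Let $\mathcal E$ be the Banach space of adapted sequences $(u_t,z_t)_{t\le K}$, with values in $\mathbf R^d\times\mathbf R^{m+1}$, for which the norm $\mathbf E\sum_t\rho_t(|u_t|+|z_t|)$ is finite. On $\mathcal E$, define the value function

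$$V(u,z):=\inf\Big\{\mathbf E\sum_{t\le K}k_t:\ k\ge0\text{ adapted},\ x\in X\text{ bounded},\ h_t((Ax)_t+u_t)\le z_t+(k_t,0),\ t\le K\Big\}.$$

It is convex and nonnegative, and $V(0,h(0))=0$. We first show that its lower limit at the origin is at most $\nu$.

Let $r$ be a real number below that lower limit. By the Fenchel–Moreau theorem, there are adapted $y_t\in\mathbf R^d$ and $\lambda_t\in\mathbf R^{m+1}$, bounded by a constant multiple of $\rho_t$, such that

$$V(u,z)+\mathbf E\sum_{t\le K}(\lambda_t\cdot z_t-y_t\cdot u_t)\ge r\quad\text{on }\mathcal E. \tag{12}$$

Since $V$ is nonincreasing in $z$, we have $\lambda_t\ge0$. Lowering $z_{t,0}$ by a bounded amount $k_t\ge0$ raises $V$ by at most $\mathbf Ek_t$, so $\lambda_{t,0}\le1$. For bounded $x$, we have $V(u+Ax,z)=V(u,z)$. Hence $\mathbf E\sum_ty_t\cdot(Ax)_t=0$. The vectors $A_{t,r}^\top y_t$ are bounded, so this is the second condition in (3).

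Put

$$\psi_t:=\inf_w\,[\lambda_t\cdot h_t(w)-y_t\cdot w].$$

This is at most the bounded variable $\lambda_t\cdot h_t(0)$. Enumerate the rational points of $\mathbf R^d$. Let $u^j_t$ be the first minimizer of the bracket among $0$ and those of the first $j$ points at which $|h_t|\le j$. Then $(u^j,h(u^j))\in\mathcal E$, the function $V$ vanishes there, and the brackets decrease to $\psi_t$.

By (12) and monotone convergence, $\mathbf E\sum_t\psi_t\ge r$. In particular, each $\psi_t$ is integrable. The first condition in (3) holds because $\lambda_{t,0}\le1$ and $h_{t,0}\ge0$. Thus $r\le\nu$, as required.

Consequently, there are $(u^j,z^j)\to0$ in probability, policies $x^j$, and adapted $k^j\ge0$ with

$$h_t((Ax^j)_t+u^j_t)\le z^j_t+(k^j_t,0)\ \ (t\le K),\qquad \mathbf E\sum_{t\le K}k^j_t\le\nu+1/K.$$

Choose numbers $\alpha_j\in(0,1)$ with $\alpha_j\to0$ and $u^j/\alpha_j\to0$ in probability. By convexity,

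$$f_t((1-\alpha_j)x^j)\le(k^j_t,0)+(1-\alpha_j)z^j_t+\alpha_jh_t\big(-(1-\alpha_j)u^j_t/\alpha_j\big).$$

The last two terms tend to zero in probability. For large $j$, their sum is at most $K^{-2}$, for all $t\le K$, on an event $G_K$ of probability at least $1-2^{-K}$.

Doing this for each $K$ gives the hypotheses of Lemma 4.2 with $r=\nu$. Equality follows from Lemma 4.1. □

We can now prove the main result. Call (P) *strictly feasible* if some policy $x^\circ$ of finite expected cost satisfies $f_{t,i}(x^\circ)<0$ a.s. for all $t$ and all $i\ge1$. No uniformity in $t$ or $\omega$ is required.

**Theorem 4.1. Zero Duality Gap in Probability.** Let (P) be a stationary program of the form (1), with $h_{t,0}\ge0$.

(i) For every $\epsilon>0$ and every positive sequence $\delta$, we have $\mu(\epsilon,\delta)\le\nu$. With the constant tolerances $\delta_t=\epsilon$,

$$\lim_{\epsilon\downarrow0}\mu(\epsilon,\epsilon)=\nu.$$

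(ii) If (P) is polyhedral or strictly feasible, then $\lim_{\epsilon\downarrow0}\mu(\epsilon,0)=\nu$.

**Proof.** (i) For the inequality, we may assume that $\nu<\infty$. Let $k$ be the budget of Proposition 4.1, and let $\eta>0$. Apply Theorem 3.1 to $z=(k,0)$ with tolerances $\min(\delta_t,\eta2^{-t})$. Let $G$ be the event on which none of the violations in (10) occurs. Then $\mathbf P(G)\ge1-\epsilon$, the constraints hold on $G$ within $\delta_t$, and

$$\mathbf E\Big[1_G\sum_tf_{t,0}(x)\Big]\le\nu+\eta.$$

The limit exists by monotonicity. If it were less than some $r<\nu$, then nearly optimal pairs $(x,G)$ for $\epsilon=2^{-K}$ would satisfy the hypotheses of Lemma 4.2. The resulting budget would contradict Lemma 4.1.

(ii) Since $\mu(\epsilon,0)\ge\mu(\epsilon,\epsilon)$, it suffices to show that $\mu(\epsilon,0)\le\nu$. In the polyhedral case, repeat the first part of (i) with zero tolerances.

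In the strictly feasible case, fix $\alpha\in(0,1)$ and choose $\delta_t>0$ with

$$\sum_t\mathbf P\big(\alpha f_{t,i}(x^\circ)>-\delta_t\text{ for some }i\ge1\big)\le\epsilon/2.$$

Let $(x,G)$ be admissible for $\mu(\epsilon/2,\delta)$, and remove these events from $G$. On what remains, the policy $(1-\alpha)x+\alpha x^\circ$ satisfies all constraints. Hence

$$\mu(\epsilon,0)\le\nu+\alpha\,\mathbf E\sum_tf_{t,0}(x^\circ).$$

Let $\alpha\downarrow0$. □

When the noise is finite valued and enters only through $a,b,\beta$, there is no exceptional event. This includes the deterministic case.

**Corollary 4.1.** In Theorem 4.1, suppose that $A_{t,r}$ and $F_t$ are nonrandom and that every $\mathcal F_t$ is finite. If (P) is polyhedral, or strictly feasible, or has $m=0$, then $\mu=\nu$, and the optimal values $\mu_K$ of the $K$-period truncations increase to $\mu$.

**Proof.** Let $N^\circ_{s,t}$ be the slack subspace for the same $A$ and $F$ on a one-point probability space. Deterministic witnesses are policies, so $N^\circ_{s,t}\subset N_{s,t}$. Evaluating an a.s. convergent witness at $\omega$ gives the reverse inclusion. Thus $N_{s,t}$ is nonrandom, and the probabilities in Proposition 2.1 vanish for all large $t$.

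Every other event discarded in Proposition 3.1, Theorem 3.1, and Theorem 4.1(ii) belongs to a specified $\mathcal F_t$, and its probability can be made as small as we wish. Since $\mathcal F_t$ is finite, it can be made null. Hence $\mu=\mu(0,0)\le\nu$. Finally, Lemmas 4.1 and 4.2, with $G_K=\Omega$, give $\nu\le\lim_K\mu_K\le\mu$. □

In particular, for a deterministic time-invariant linear system with unconstrained controls and a nonnegative real-valued convex stage cost, value iteration from zero converges to the optimal cost without any coercivity assumption.

**Remark 4.1.** Stationarity cannot be dropped. Minimize $(1-u)^+$ subject to $u\le2^{-t}s$ for all $t$, where $u$ and $s$ are chosen at time 1 only. Then $\nu=0$, while $\mu(\epsilon,\epsilon)=1-\epsilon$ for $\epsilon<1$. The tolerances cannot be dropped in general either. With zero cost and the constraints $\exp(-x_t)\le0$, we have $\nu=0$ and $\mu(\epsilon,0)=\infty$ for $\epsilon<1$.

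## 5. Stochastic Linear Programs and Exact Gaps

The example in Section 1 shows that $\epsilon=0$ is not allowed in Theorem 4.1. One might still hope for an explicit test for $\mu=\nu$, or for a stronger dual whose value is always $\mu$. The next theorem limits both possibilities. Its proof uses recurring paths in trees, a standard source of $\Sigma^1_1$-completeness (Ref. 19).

**Theorem 5.1.** There are a stationary polyhedral program with finitely many rational data and i.i.d. finite-valued noise, a rational $c>0$, and a computable sequence of integer initial states indexed by $e\in\mathbf N$, such that:

(i) for every $e$, the program is feasible, $\nu=0$, and $\mu\in\{0,c\}$;

(ii) the set of $e$ for which $\mu=\nu$ is $\Sigma^1_1$-complete.

**Proof.** There is a uniformly recursive family of nonempty trees on $\mathbf N$ for which having an infinite branch is $\Sigma^1_1$-complete (Ref. 20, Chapter 16). Replace each node $(n_1,\dots,n_l)$ by the binary words $0^{n_1}1\cdots0^{n_l}10^j$, $j\ge0$. This gives uniformly recursive binary trees $T_e$, each containing all words $0^j$. Call an infinite branch *good* if it contains infinitely many ones. The set of $e$ for which $T_e$ has a good branch is $\Sigma^1_1$-complete.

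Let $n(\sigma)$ be the integer with binary expansion $1\sigma$. Every recursively enumerable set is Diophantine (Ref. 21). So there is an integer polynomial $D$ with

$$\sigma\notin T_e\iff D(e,n(\sigma),w)=0\ \text{ for some }w\in\mathbf N^k.$$

Let $M$ be the vector of monomials in $(e,n,w)$ of degree at most $2\deg D$. Then $D^2$ is a linear function $\Delta(M)$, and every integer affine substitution of $(n,w)$ acts on $M$ by an integer matrix.

The decision at time $t$ is $(u_t,v_t,s_t,M_t)$. Initially $u_0=v_0=s_0=0$, and $M_0$ is the monomial vector of $(e,1,0)$. In every period we require

$$0\le v_t\le u_t\le1,\qquad u_t\le s_t,\qquad u_t\le\Delta(M_t).$$

The noise is uniform on $k+3$ letters, which act as follows.

| Letter | Substitution giving $M_t$ from $M_{t-1}$ | Further constraints | Cost |
|---|---|---|---|
| $*$ | $(n,w)\mapsto(1,0)$ | none | $2^{-t}(1-u_t)^+$ |
| $0$ | $n\mapsto2n$ | $u_t=u_{t-1}-v_{t-1}$, $s_t=s_{t-1}/2$ | $0$ |
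| $1$ | $n\mapsto2n+1$ | $u_t=v_{t-1}$ | $0$ |
| $+_l$, $1\le l\le k$ | $w_l\mapsto w_l+1$ | $u_t=u_{t-1}$, $s_t=s_{t-1}$ | $0$ |

The policy $u=v=s=0$ is feasible and has expected cost $c:=1/(k+3)$.

Suppose that $T_e$ has a good branch. After each $*$, set $u=1$. While the bits received since then follow the branch, let $v$ be its next bit. After $*$, and after each $1$ on the branch, set $s=2^j$, where $j$ is the number of consecutive zeros that come next on the branch. If the bits leave the branch, then $u$ becomes $0$, and we keep $v=0$ and $s\ge0$ until the next $*$. On the branch, $\Delta(M_t)\ge1$. So this policy is feasible, and $\mu=0$.

For every $e$, following the branch $000\cdots$ with $s=2^K$ is feasible and costless up to time $K$. Hence $0$ is a budget, and $\nu=0$ by Lemma 4.1 and the feasibility of zero multipliers.

Finally, suppose that a feasible policy has $u>0$ after some history ending in $*$. Every finite history has positive probability, so the constraints hold after each of them. Write $u(\sigma),v(\sigma),s(\sigma)$ for the decisions when this history is followed by the binary word $\sigma$.

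If $\sigma\notin T_e$, a suitable string of letters $+_l$ leads to $\Delta(M)=0$ without changing $u$. Thus $u(\sigma)>0$ implies $\sigma\in T_e$. Moreover,

$$u(\sigma0^j)\le2^{-j}s(\sigma)\to0.$$

So $u(\sigma)>0$ also implies $u(\sigma0^j1)=v(\sigma0^j)>0$ for some $j$. Iterating from the empty word produces a good branch.

Therefore, if $T_e$ has no good branch, every feasible policy has $u=0$ after each $*$, and $\mu=c$. □

**Remark 5.1.** It follows that no arithmetical condition on the data is necessary and sufficient for $\mu=\nu$. Nor is there a perfect dual of the form $\sup\{\phi_e(\lambda):\lambda\in\Lambda_e\}$, where $\lambda$ is a real sequence and the relation "$\lambda\in\Lambda_e$ and $\phi_e(\lambda)>0$" is arithmetical. Such a dual would make $\{e:\mu>0\}$ a $\Sigma^1_1$ set, which is impossible because its complement is $\Sigma^1_1$-complete.

## 6. Conclusions

For stationary convex programs of the form (1) with nonnegative costs, the ordinary dual needs no regularity hypothesis to have a primal meaning over the whole horizon. Its value is the least cost of meeting all constraints forever, up to arbitrarily small tolerances and outside an event of arbitrarily small probability. Stationarity replaces compactness through the dimension count of Proposition 2.1.

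The tolerances disappear for polyhedral and for strictly feasible programs. The exceptional event disappears when the matrices and stage functions are nonrandom and the noise is finite valued. In general, neither the cost nor the constraints are controlled on that event, and Theorem 5.1 shows that no arithmetically defined dual can account for it, even for linear programs with finitely many rational data.
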